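\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bfb}{\boldsymbol{b}}
\newcommand{\bfc}{\boldsymbol{c}}
\newcommand{\bfd}{\boldsymbol{d}}
\newcommand{\bfg}{\boldsymbol{g}}
\newcommand{\bfp}{\boldsymbol{p}}
\newcommand{\bfr}{\boldsymbol{r}}
\newcommand{\bft}{\boldsymbol{t}}
\newcommand{\bfu}{\boldsymbol{u}}
\newcommand{\bfv}{\boldsymbol{v}}
\newcommand{\bfx}{\boldsymbol{x}}
\newcommand{\bfy}{\boldsymbol{y}}
\newcommand{\bfz}{\boldsymbol{z}}
\newcommand{\bfalpha}{\boldsymbol{\alpha}}
\newcommand{\bfbeta}{\boldsymbol{\beta}}
\newcommand{\bfzero}{\boldsymbol{0}}
\newcommand{\bfone}{\boldsymbol{1}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\begin{document}

\title{A Tardos-type algorithm with an optimal\\ number of auxiliary problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

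\begin{abstract}
\noindent
Tardos' algorithm and its primal variants solve a totally unimodular linear program with $m$ equations through at most $m$ auxiliary problems with small integer right-hand sides. We ask how many such problems are needed. If the right-hand sides are bounded by $U\ge m^4$ and the costs are accessed only through the optimal bases of the auxiliary problems, the answer for deterministic algorithms is $\Theta(1+m\log\log U/\log U)$. For polynomially bounded right-hand sides, we thus obtain a strongly polynomial reduction to $O(m\log\log m/\log m)$ auxiliary problems, and this number is optimal up to a constant factor, already for transshipment problems.
\end{abstract}

\noindent
{\bf Keywords}: Tardos' algorithm, strongly polynomial algorithm, total unimodularity, oracle complexity, parametric network flow

\section{Introduction}\label{sec:Intro}

Tardos~\cite{Ta85,Ta86} showed that the problem $\min\{\bfc^\top\bfx \,|\, A\bfx=\bfb,\ \bfx\ge\bfzero\}$ can be solved with a number of arithmetic operations that is polynomial in the size of $A$ alone. Her method replaces the data by small integers, solves the resulting auxiliary problem, and deduces from a proximity theorem the status of at least one variable at optimality. In Orlin's version~\cite{Or86} the right-hand side is rounded, and the variables so detected are positive at optimality. If $A$ has $m$ rows, at most $m$ right-hand sides are used. At the other extreme, the preprocessing of Frank and Tardos~\cite{FT87} needs a single right-hand side, whose entries are bounded by $2^{O(m^3)}$ when $A$ is totally unimodular.

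Mizuno, Sukegawa, and Deza~\cite{MSD15} gave a primal algorithm for totally unimodular matrices which uses at most $m$ rounded problems. Their right-hand sides are polynomially bounded, which is what the analysis of the simplex method in~\cite{MSD15} requires. The vector $\bfc$ is never rounded, and serves only as the objective of the rounded problems. The algorithm is therefore a black-box reduction from arbitrary right-hand sides to small ones, and one can ask whether such a reduction needs $m$ calls. The outer loop of length $m$ is still present in the framework of Dadush, Natura, and V\'egh~\cite{DNV20}, which works with approximate solvers. Lower bounds are known for particular scaling methods~\cite{DPP22,LPPP18}. We know of no sublinear upper bound for polynomially bounded right-hand sides, and of no lower bound on the number of calls that holds for all reductions.

We determine the trade-off between the number of auxiliary problems and the bound $U\ge m^4$ on their right-hand sides: $\Theta(1+m\log\log U/\log U)$ problems are necessary and sufficient. The proposed algorithm alternates the usual rounding with a compression step that packs several scales of $\bfb$ into one small vector. Compression can be viewed as a low-dimensional, approximate form of the sign-preserving replacement of~\cite{FT87}. The lower bound uses a nested network whose optimal flow changes exponentially often as one cost varies, in the tradition of Zadeh~\cite{Za73} and Carstensen~\cite{Ca83}. The idea of deriving lower bounds from such parametric behavior is due to Mulmuley~\cite{Mu99}. Counting the changes gives $\Omega(m/\log U)$. To gain the remaining factor, we build into each layer of the network a threshold function requiring large weights, as constructed by H{\aa}stad~\cite{Ha94} and by Alon and Vu~\cite{AV97}.

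\section{A Tardos-type algorithm with compression}\label{sec:Alg}

\subsection{Formulation and main results}

We study the problem
\begin{equation}\label{P}
\begin{array}{ll}
\text{minimize} & \bfc^\top\bfx\\
\text{subject to} & A\bfx=\bfb,\ \bfx\ge\bfzero,
\end{array}
\end{equation}
where $A$ is a totally unimodular $m\times n$ matrix of rank $m$. We assume that (\ref{P}) has a unique optimal solution $\bfx^*$; as in~\cite{MSD15}, uniqueness can be enforced by a lexicographic perturbation of $\bfc$. Throughout, $m\ge4$ and $U\ge m^4$ is an integer. The bound $mn(m+n^2)+1$ on the right-hand sides in~\cite{MSD15} is an admissible value of $U$.

A \emph{$U$-call} consists of a basis $L$ of $A$, a subset $\bar K\subseteq L$, and an integer vector $\bfv$ with $\|\bfv\|_\infty\le U$. It passes to a subroutine the auxiliary problem
\begin{equation}\label{aux}
\begin{array}{ll}
\text{minimize} & \bfc^\top\bfx\\
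\text{subject to} & A_L^{-1}A\bfx=\bfv,\quad x_j\ge0 \text{ for } j\notin\bar K.
\end{array}
\end{equation}
The subroutine reports that (\ref{aux}) is infeasible or unbounded, or returns an optimal (that is, primal and dual feasible) basis containing $\bar K$. Eliminating the free variables turns (\ref{aux}) into a problem of the form solved in~\cite{MSD15}.

A \emph{Tardos-type algorithm} is given $A$ and $\bfb$, may compute without restriction, and learns about $\bfc$ only through $U$-calls. It must output $\bfx^*$ whichever optimal bases the subroutine returns. Some restriction on the access to $\bfc$ is needed for the question to make sense, since otherwise no call is required. Let $T(m,U)$ be the least worst-case number of calls of a deterministic Tardos-type algorithm on problems with $m$ rows.

\begin{thm}\label{thm:upper}
The algorithm of Section~\ref{sec:steps} finds $\bfx^*$ with $O(1+m\log\log U/\log U)$ $U$-calls. Outside the calls, it performs a number of arithmetic operations polynomial in $n$ and $U$, on numbers of polynomial size.
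\end{thm}
\begin{proof}
See Section~\ref{sec:upper}.
\end{proof}

\begin{thm}\label{thm:lower}
Every deterministic Tardos-type algorithm makes $\Omega(1+m\log\log U/\log U)$ $U$-calls on some transshipment problem with $m$ rows.
\end{thm}
\begin{proof}
See Section~\ref{sec:lower}.
\end{proof}

\begin{cor}
We have $T(m,U)=\Theta(1+m\log\log U/\log U)$, with absolute constants. In particular, $T(m,m^d)=\Theta(m\log\log m/\log m)$ for every fixed integer $d\ge4$, and a bounded number of calls suffices if and only if $\log U=\Omega(m\log m)$.
\end{cor}

Randomization, even combined with polynomially many simultaneous calls, can save at most a factor of order $\log\log U$ in the number of rounds.

\begin{thm}\label{thm:random}
Suppose that a randomized Tardos-type algorithm uses at most $r$ rounds of at most $N$ simultaneous $U$-calls, and finds $\bfx^*$ with probability at least $1/2$ on every transshipment problem with $m$ rows. Then
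\[
r\ge\frac{\lfloor (m-1)/7\rfloor-1}{\log_2(NU^3+1)}.
\]
\end{thm}
\begin{proof}
See Section~\ref{sec:lower}.
\end{proof}

\subsection{The algorithm}\label{sec:steps}

\begin{description}
\item[Step 0 (initialization):] $\:$\\
Set $\bar K:=\emptyset$. Let $k\le m$ be the largest positive integer such that $\Lambda:=2k^6(2k^5)^k$ is at most $U$.

\item[Step 1 (reduction):] $\:$\\
Let $K$ be the complement of $\bar K$, and choose a basis $L\supseteq\bar K$. Obtain $A'$ from $A_L^{-1}A$ by deleting the rows and columns indexed by $\bar K$, and $\bfb'$ from $A_L^{-1}\bfb$ by deleting the same rows. If $\bfb'=\bfzero$, output the basic solution of $L$ and stop. Otherwise, {\sc go to Step 2} in odd iterations and {\sc to Step 3} in even iterations.

\item[Step 2 (compression):] $\:$\\
Let $D_0=\{0\}$. For $l=1,\dots,k$, let $\beta_l$ be an entry of $\bfb'$ farthest from $D_{l-1}$, and let $D_l=D_{l-1}+\{0,\pm\beta_l\}$. Let $\delta$ be the largest distance from an entry of $\bfb'$ to $D_k$, and choose a $\{0,\pm1\}$-matrix $W$ with
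\[
\|\bfb'-W\bfbeta\|_\infty=\delta,\qquad \bfbeta=(\beta_1,\dots,\beta_k)^\top .
\]
Let $\bfu$ be the vector given by Lemma~\ref{lem:small} for $\bfbeta$ and $\eta=64m^7\delta$. Set $\bfv:=W\bfu$ and {\sc go to Step 4}.

\item[Step 3 (scaling and rounding):] $\:$\\
Set $\bfv:=\lceil U\bfb'/\|\bfb'\|_\infty\rceil$ and {\sc go to Step 4}.

\item[Step 4 (iteration):] $\:$\\
Make the call $(L,\bar K,\bfv)$, with $\bfv$ extended by zeros on $\bar K$. If a basis $\bar K\cup B$ with $B\subseteq K$ is returned, let $\bfx^B$ be the basic solution of $A'\bfx'=\bfb'$ associated with $B$, and set
\[
\nu:=\sum_j\max\{0,-x^B_j\},\qquad \bar K:=\bar K\cup\{\,j \,|\, x^B_j>\nu\,\}.
\]
In any case, {\sc go to Step 1}.
\end{description}

\subsection{Annotations of the algorithm}

By Lemma~\ref{lem:prox}, $\bar K$ always lies in the support of $\bfx^*$. Dropping the inactive constraints $x_j\ge0$, $j\in\bar K$, preserves the unique optimal solution. Thus $\bfx^*_K$ is the unique optimal solution of the \emph{reduced} problem
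\begin{equation}\label{red}
\min\{\bfc'^\top\bfx' \,|\, A'\bfx'=\bfb',\ \bfx'\ge\bfzero\},
\end{equation}
where $\bfc'$ results from eliminating $\bfx_{\bar K}$. The algorithm never computes $\bfc'$. By uniqueness, $\bfb'=\bfzero$ if and only if $\bfx^*_K=\bfzero$, so the output in Step~1 is correct.

We use the following standard facts, see Chapter~19 of Schrijver~\cite{Sc86}. The matrix $A'$ is totally unimodular, as are $(A'_B)^{-1}$ and $(A'_B)^{-1}A'$ for every basis $B$. A minimal linear dependence among the rows or the columns of a totally unimodular matrix can be scaled to have coefficients in $\{0,\pm1\}$.

Step~3 sees only the leading scale of $\bfb'$. If consecutive entries of $\bfb'$ differ by factors much larger than $U$, it retains the magnitude of one entry, whereas Step~2 retains the relative order of $k$ of them. Step~2 is effective when $\bfx^*_K$ has few large entries. If it has many, Step~2 may be useless, but then Step~3 detects many variables at a time. The algorithm need not know which case occurs, because the test in Step~4 is valid for every returned basis.

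The results concern the number of auxiliary problems; we do not claim a better bound on the total number of simplex pivots. We also leave open whether the factor $\log\log U$ is necessary for randomized algorithms.

\section{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}

Let $X=\|\bfx^*_K\|_\infty$ denote the largest entry of $\bfx^*$ not yet detected. Lemma~\ref{lem:prox} justifies Step~4. It is a standard proximity bound, see~\cite{CGST86,DNV20}, and we include the short proof.

\begin{lem}\label{lem:prox}
In Step 4, $\|\bfx^*_K-\bfx^B\|_\infty\le\nu$. Hence every index added to $\bar K$ is in the support of $\bfx^*$, and $X\le2\nu$ after the step.
\end{lem}
\begin{proof}
Write $\bfx^*_K-\bfx^B=\sum_{\bfg}\rho_{\bfg}\bfg$, where $\rho_{\bfg}>0$ and the $\bfg$ are $\{0,\pm1\}$-vectors in the kernel of $A'$ that conform in sign to $\bfx^*_K-\bfx^B$. Each $\bfg$ is non-negative outside $B$, and $B$ is dual feasible, so $\bfc'^\top\bfg\ge0$. By uniqueness, $-\bfg$ is not a feasible direction at $\bfx^*_K$. Thus $g_j=1$ for some $j$ with $x^*_j=0$. For such an index $j$, the coefficients $\rho_{\bfg}$ of all $\bfg$ with $g_j=1$ add up to $-x^B_j$. Therefore $\sum_{\bfg}\rho_{\bfg}\le\nu$.
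\end{proof}

\begin{cor}\label{cor:round}
Any $16$ consecutive iterations divide $X$ by at least $U$.
\end{cor}
\begin{proof}
Consider an even iteration, and let $\sigma=\|\bfb'\|_\infty/U$. Since $\bfx^*$ has at most $m$ nonzero entries, $\sigma\le mX/U$. The auxiliary problem is feasible because $\bfv\ge\bfb'/\sigma$ and $A'$ contains an identity matrix, and it is bounded because (\ref{red}) is. So a basis is returned. Since $\|\sigma\bfv-\bfb'\|_\infty\le\sigma$, every entry of $\bfx^B$ is at least $-m\sigma$, and $\nu\le m^2\sigma$. By Lemma~\ref{lem:prox}, $X$ is multiplied by at most $2m^3/U\le U^{-1/8}$. Odd iterations do not increase $X$.
\end{proof}

The next two lemmas concern Step~2. The first provides the vector $\bfu$, by an error bound of Hoffman's type~\cite{Ho52}. It implies $\|W\bfu\|_\infty\le\Lambda\le U$, so the call is a $U$-call. Let $\mathcal Z$ be the set of integer vectors $\bfz\in\bbR^k$ with $\|\bfz\|_\infty\le2k^4$.

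\begin{lem}\label{lem:small}
Given $\bfbeta\in\bbR^k$ and $\eta\ge0$, one can compute with $\Lambda^{O(1)}$ operations an integer vector $\bfu$ with $\|\bfu\|_\infty\le\Lambda/k$ such that, for all $\bfz\in\mathcal Z$,
\begin{itemize}
\setlength{\itemsep}{0em}
\item[\rm(i)] $\bfz^\top\bfbeta\ge-\eta$ implies $\bfz^\top\bfu\ge0$;
\item[\rm(ii)] $\bfz^\top\bfu\ge0$ implies $\bfz^\top\bfbeta\ge-\Lambda\eta$.
\end{itemize}
\end{lem}
\begin{proof}
Let $\mathcal Z_+=\{\bfz\in\mathcal Z \,|\, \bfz^\top\bfbeta\ge-\eta\}$ and $C=\{\bfp \,|\, \bfz^\top\bfp\ge0 \text{ for } \bfz\in\mathcal Z_+\}$. The set $\mathcal Z_+$ contains each unit vector or its negative, so $C$ lies in an orthant. All subdeterminants of the system are at most $\Delta=(2k^5)^k$ in absolute value. Hence the extreme rays of $C$ have integer generators with entries at most $\Delta$ in absolute value. Let $\bfu$ be the sum of $\dim C$ linearly independent such generators. Then $\bfu$ is in the relative interior of $C$, $\|\bfu\|_\infty\le k\Delta\le\Lambda/k$, and (i) holds.

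The polyhedron $\{\bfp \,|\, \bfz^\top\bfp\ge-\eta \text{ for } \bfz\in\mathcal Z_+\}$ contains $\bfbeta$ and has recession cone $C$. By Cramer's rule, its vertices have $l_\infty$-norm at most $k\Delta\eta$. So some $\bfp\in C$ satisfies $\|\bfbeta-\bfp\|_\infty\le k\Delta\eta$. Let $\bfz\in\mathcal Z$ satisfy $\bfz^\top\bfbeta<-\Lambda\eta$. Then $\bfz^\top\bfp<0$, as $\Lambda=2k^6\Delta$. Moreover $-\bfz\in\mathcal Z_+$. The linear function defined by $\bfz$ is thus non-positive and not identically zero on $C$, and $\bfz^\top\bfu<0$. This proves (ii).

The set $\mathcal Z_+$ is found by enumeration, since $|\mathcal Z|\le\Lambda^2$. The generators correspond to a maximal affinely independent set of vertices of the polytope $\{\bfp\in C \,|\, \|\bfp\|_1=1\}$. These are found by $O(k^2)$ linear programs in $k$ variables, each of encoding size $\Lambda^{O(1)}$.
\end{proof}

Let $\xi$ be the $(k+1)$-st largest entry of $\bfx^*_K$, with $\xi=0$ if $|K|\le k$. Lemma~\ref{lem:greedy} shows that the greedy choice of $\bfbeta$ reaches the scale of $\xi$, although $\bfx^*$ is unknown.

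\begin{lem}\label{lem:greedy}
In Step 2, $\delta\le(k+1)m\xi$.
\end{lem}
\begin{proof}
Let $i_1,\dots,i_k$ be the positions of $\beta_1,\dots,\beta_k$ in $\bfb'$, and let $i_{k+1}$ be the position of an entry at distance $\delta$ from $D_k$. As the sets $D_l$ increase, each $b'_{i_l}$ is at distance at least $\delta$ from $D_{l-1}$. Let $S$ index the $\min\{k,|K|\}$ largest entries of $\bfx^*_K$, so that $\|\bfb'-A'_S\bfx^*_S\|_\infty\le m\xi$. The rows $i_1,\dots,i_{k+1}$ of $A'_S$, with repetitions if any, satisfy a nontrivial linear relation with coefficients $\rho_l\in\{0,\pm1\}$. Hence $|\sum_l\rho_lb'_{i_l}|\le(k+1)m\xi$. If $l$ is the last index with $\rho_l\ne0$, then $b'_{i_l}$ is within $(k+1)m\xi$ of $D_{l-1}$.
\end{proof}

Fix an odd iteration. Let $\tau=16m^4\delta$, so that $\eta=4m^3\tau$, and let
\[
H=\{\,j\in K \,|\, x^*_j>\tau\,\},\qquad h=|H|\le m .
\]
We treat separately the cases where $H$ is small and where it is large.

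\begin{lem}\label{lem:few}
If $h\le k^2$, then within $98$ iterations, starting with this one, either $X$ becomes zero or more than $k$ indices are added to $\bar K$.
\end{lem}
\begin{proof}
Let $M=A'_H$, and write
\[
\bfb'=M\bfx^*_H+\bft=W\bfbeta+\bfr,\qquad \|\bft\|_\infty\le m\tau,\quad\|\bfr\|_\infty\le\tau .
\]
The columns of $M$ are independent. Choose a set $R$ of $h$ rows such that the submatrix $M_R$ is nonsingular, and let $G=MM_R^{-1}$. By Cramer's rule, $G$ has entries in $\{0,\pm1\}$. (If $h=0$, all products involving $M$ are zero.) Let $W_R$ consist of the rows of $W$ in $R$. Since $M=GM_R$,
\[
(W-GW_R)\bfbeta=(\bft-\bfr)-G(\bft-\bfr)_R .
\]
The right-hand side has $l_\infty$-norm at most $(m+1)^2\tau\le\eta$. The rows of $W-GW_R$ have entries at most $h+1$ in absolute value, so they belong to $\mathcal Z$. Applying Lemma~\ref{lem:small}(i) to these rows and their negatives gives $(W-GW_R)\bfu=\bfzero$. Thus
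\[
\bfv=GW_R\bfu,\qquad \|\bfb'-GW_R\bfbeta\|_\infty\le\tau+(m+1)^2\tau\le4m^2\tau .
\]

Let $\bfy^\top$ be a row of the inverse of any basis matrix of $A'$, and let $\bfz^\top=(\bfy^\top M)M_R^{-1}W_R$. All three factors have entries in $\{0,\pm1\}$, so $\|\bfz\|_\infty\le h^2$ and $\bfz\in\mathcal Z$. We have $\bfy^\top\bfv=\bfz^\top\bfu$ and $|\bfy^\top\bfb'-\bfz^\top\bfbeta|\le\eta$. By Lemma~\ref{lem:small},
\[
\bfy^\top\bfb'\ge0\ \Longrightarrow\ \bfy^\top\bfv\ge0\ \Longrightarrow\ \bfy^\top\bfb'\ge-(\Lambda+1)\eta .
\]
By the first implication, an optimal basis of (\ref{red}) is optimal for the auxiliary problem, so the call returns some basis. By the second, $\nu\le m(\Lambda+1)\eta$. Lemmas~\ref{lem:prox} and~\ref{lem:greedy} show that, after this iteration,
\[
X\le2m(\Lambda+1)\cdot64m^7(k+1)m\xi\le512m^{10}U\xi\le U^5\xi .
\]
After $96$ further iterations, $X\le\xi/U$ by Corollary~\ref{cor:round}. If $\xi=0$, then $X=0$. Otherwise, the $k+1$ largest entries of $\bfx^*_K$ have been detected.
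\end{proof}

For large $H$, we show that its entries occupy few scales. The argument is related to Goemans' bound on geometrically decreasing sums, see Radzik~\cite{Ra92}.

\begin{lem}\label{lem:many}
Within $32k$ iterations, starting with this one, all of $H$ is added to $\bar K$.
\end{lem}
\begin{proof}
For $i=1,\dots,2k$, let $X_i$ be the value of $X$ after $16(i-1)$ iterations. Suppose that $X_{2k}>\tau$. By Corollary~\ref{cor:round}, $X_{i+1}\le X_i/U$. Each $X_i$ is a basic variable of the optimal solution of the present reduced problem, so $X_i=\bfy_i^\top\bfb'$ for a $\{0,\pm1\}$-vector $\bfy_i$. The integer vector $\bfz_i=W^\top\bfy_i$ satisfies $\|\bfz_i\|_\infty\le m$ and $|X_i-\bfz_i^\top\bfbeta|\le m\delta$.

Let $Q=4km$. There are $(Q+1)^{2k}$ combinations of the $\bfz_i$ with coefficients in $\{0,\dots,Q\}$, and they take at most $(Q^2+1)^k$ values. So two of them coincide, and $\sum_i\rho_i\bfz_i=\bfzero$ for integers $\rho_i$, not all zero, with $|\rho_i|\le Q$. It follows that
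\[
\Big|\sum_i\rho_iX_i\Big|\le2kQm\delta\le\tau/2 .
\]
On the other hand, if $l$ is the first index with $\rho_l\ne0$, the left-hand side is at least $X_l(1-Q/(U-1))\ge X_l/2>\tau/2$. This contradiction shows that $X_{2k}\le\tau$.
\end{proof}

Finally, we divide the run into blocks, each starting at an odd iteration. A block has $98$ iterations if $h\le k^2$ at its start, and $32k$ iterations otherwise, unless the algorithm stops earlier. A block of the first kind is the last one or adds more than $k$ indices. A block of the second kind adds more than $k^2$ indices. Since $|\bar K|\le m$, the number of calls is at most
\[
98\,(1+m/k).
\]
As $\log\Lambda=\Theta(k\log 2k)$, we have $k=\Theta(\min\{m,\log U/\log\log U\})$, which gives the stated bound. The remaining work consists of Gaussian elimination, enumerating at most $3^k\le U$ elements of $D_k$, applying Lemma~\ref{lem:small}, and rounding by binary search. The entries of $\bfb'$ are $\{0,\pm1\}$-combinations of those of $\bfb$, so the numbers do not grow from one iteration to the next. This completes the proof of Theorem~\ref{thm:upper}.

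\section{Proofs of Theorems~\ref{thm:lower} and~\ref{thm:random}}\label{sec:lower}

We construct a layered network in which all costs but one are known to the algorithm. To determine $\bfx^*$, the unknown cost must be located in a nested family of intervals, with one level for each layer. We show that a $U$-call can be held to two levels of progress. In this section, $k$ is a new parameter, $[k]=\{1,\dots,k\}$, and $\bfd(S)=\sum_{q\in S}d_q$.

\subsection{The network}

\begin{thm}[Alon and Vu~\cite{AV97}]\label{thm:AV}
The largest absolute value of an entry of the inverse of a nonsingular $k\times k$ matrix with entries in $\{0,1\}$ is $k^{(1/2+o(1))k}$.
\end{thm}

Let $\chi(k)$ be the corresponding maximum for entries $\pm1$. If $Y$ is a nonsingular $\{0,1\}$-matrix, then bordering $\bfone\bfone^\top-2Y$ by a row and a column of ones gives a $\pm1$-matrix whose inverse contains $-Y^{-1}/2$. Hence $\chi(k)\ge k^{(1/2+o(1))k}$. We need this fact in the following form.

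\begin{cor}\label{cor:threshold}
There are a positive vector $\bfalpha\in\bbR^k$ with $\bfalpha([k])=2$ and, for $a\in[2k]$, a set $S_a\subseteq[k]$ and an element $p_a\in[k]\setminus S_a$ such that
\begin{itemize}
\setlength{\itemsep}{0em}
\item[\rm(i)] $\bfalpha(S_a)<1<\bfalpha(S_a\cup\{p_a\})$ for all $a\in[2k]$;
\item[\rm(ii)] every non-negative integer vector $\bfd$ with $\bfd(S_{k+a})<\bfd(S_a\cup\{p_a\})$ for all $a\in[k]$ satisfies $\|\bfd\|_\infty\ge\chi(k)$.
\end{itemize}
\end{cor}
\begin{proof}
Take a $\pm1$-matrix $Z$ such that some row $i$ of $Z^{-1}$ contains $\pm\chi(k)$. After negating rows of $Z$, this row of $Z^{-1}$ is non-negative. Choose $\bfalpha$ with $Z\bfalpha>\bfzero$ whose entries satisfy no nontrivial $\{0,\pm1\}$-relation. Then $\alpha_i>0$. Negate the negative entries of $\bfalpha$ together with the corresponding columns of $Z$. This leaves row $i$ of $Z^{-1}$ unchanged. Scale $\bfalpha$ to have sum $2$.

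For $a\in[k]$, let $P_a$ be the set of positions of $+1$ in row $a$ of $Z$, so that $\bfalpha(P_a)>1$. Adding the elements of $P_a$ one at a time, we find $S_a$ and $p_a$ satisfying (i) with $S_a\cup\{p_a\}\subseteq P_a$. Then $S_{k+a}=[k]\setminus(S_a\cup\{p_a\})$ and $p_{k+a}=p_a$ also satisfy (i). The hypothesis of (ii) implies $\bfd([k]\setminus P_a)<\bfd(P_a)$ for all $a\in[k]$, that is, $Z\bfd\ge\bfone$. Hence $d_i\ge\chi(k)$.
\end{proof}

All arcs are uncapacitated, and the demand of a node is its inflow minus its outflow. Under node potentials $\pi$, an arc $(i,j)$ has reduced cost $c_{ij}+\pi_i-\pi_j$, and it is \emph{tight} if this is zero.

A \emph{layer} has inputs $s,t$, outputs $s',t'$, sources $g_1,\dots,g_{4k}$, and sinks $1,\dots,k$. Its arcs and their nominal costs are as follows.
\[
\begin{array}{lrl}
\text{arc} & \text{cost} & \text{range}\\ \hline
(g_i,s) & 2i & i\in[4k]\\
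(g_i,t) & -2i & i\in[4k]\\
(s',q) & 0 & q\in[k]\\
(g_{2a-1},p_a),\ (g_{2a},t') & 0 & a\in[2k]\\
(g_{2a},q) & -1 & a\in[2k],\ q\in[k]\setminus(S_a\cup\{p_a\})
\end{array}
\]
Number the arcs from $1$ to $E$, and obtain the actual costs by adding $3^{-i}/10$ to the cost of the $i$-th arc. The total perturbation is less than $1/20$. A \emph{signed sum} is a $\{0,\pm1\}$-combination of the actual costs. By the uniqueness of balanced ternary expansions, signed sums with different coefficient vectors differ by at least $\gamma=3^{-E}/10$. Let $\Gamma$ be the largest signed sum, and let $\epsilon=\gamma/(4\Gamma)$.

For $a\in[2k]$, let $F_a$ consist of the arcs $(g_i,s)$ for $i<2a$, the arcs $(g_i,t)$ for $i\ge2a$, the arcs $(s',q)$ for $q\in S_a\cup\{p_a\}$, and the arcs with index $a$ in the last two lines of the table. It is a spanning forest with two trees, which contain the paths
\[
s\leftarrow g_{2a-1}\rightarrow p_a\leftarrow s'
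\qquad\text{and}\qquad
t\leftarrow g_{2a}\rightarrow t' .
\]
Let $\Pi_a$ be the set of these five arcs. If they are tight, then
\begin{equation}\label{shift}
\pi_{s'}-\pi_{t'}=\pi_s-\pi_t-\theta_a,
\end{equation}
where $\theta_a$ is a signed sum with support $\Pi_a$ and $|\theta_a-(8a-2)|<1/20$.

\begin{lem}\label{lem:layer}
If $F_a$ is tight and $|\pi_{s'}-\pi_{t'}|\le1/2$, then all other arcs of the layer have positive reduced cost.
\end{lem}
\begin{proof}
First take the nominal costs, with $\pi_t=0$ and $\pi_s=8a-2$. The potential of $g_i$ is $8a-2-2i$ for $i<2a$, and $2i$ for $i\ge2a$. So it is $4a$ for $g_{2a-1}$ and $g_{2a}$, and at least $4a+2$ for the other sources. The outputs and the sinks in $S_a\cup\{p_a\}$ have potential $4a$, and the other sinks have potential $4a-1$. By the table, every arc outside $F_a$ has reduced cost at least $1$.

In general, when $F_a$ is tight, each reduced cost is a signed sum plus $0$ or $\pm(\pi_s-\pi_t)$. By (\ref{shift}), it differs from the value just computed by less than $1/20+1/20+1/2$.
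\end{proof}

The network consists of $\ell\ge1$ layers. Layer $j$ has inputs $s_j,t_j$ and outputs $s_{j+1},t_{j+1}$, and its costs are multiplied by $\epsilon^{j-1}$. We add an arc $e=(s_1,t_1)$ of cost $-\lambda$, where $\lambda$ is a parameter, and an arc $e'=(s_{\ell+1},t_{\ell+1})$ of cost $0$. The network is connected and has no directed cycle, so every feasible demand vector has an optimal flow. Let $A$ be its incidence matrix without the row of $t_1$. It has $(5k+2)\ell+1$ rows. To reach any larger number $m$ of rows, we attach new nodes of demand $0$ to $t_1$, each by a single arc of cost $0$.

Choose $\zeta>0$ such that $16k\zeta$ is smaller than the slack of every inequality in Corollary~\ref{cor:threshold}(i); in particular, $16k\zeta<1$. The demand vector $\bfb$ is zero at $s_1$. In layer $j$, in units of $\zeta^{j-1}$, it equals $\alpha_q$ at sink $q$, $-4$ at each source, $-1$ at $s_{j+1}$, and $1$ at $t_{j+1}$.

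For a word $w=w_1\cdots w_j$ over the alphabet $[2k]$, with $0\le j\le\ell$, let
\[
\lambda_w=\sum_{i=1}^j\epsilon^{i-1}\theta_{w_i},\qquad
I_w=(\lambda_w-2\Gamma\epsilon^j,\ \lambda_w+2\Gamma\epsilon^j).
\]
Since $\epsilon\le1/2$, the intervals are nested: $I_{wa}\subseteq I_w$.

\begin{lem}\label{lem:digits}
If $\kappa_1,\dots,\kappa_\ell$ are signed sums and $\lambda=\sum_i\epsilon^{i-1}\kappa_i$ lies in $I_w$, then $\kappa_i=\theta_{w_i}$ for all $i\le|w|$.
\end{lem}
\begin{proof}
If $i$ is the first index where this fails, then
\[
\gamma\epsilon^{i-1}\le|\lambda-\lambda_{w_1\cdots w_i}|+\sum_{l>i}\Gamma\epsilon^{l-1}<4\Gamma\epsilon^i=\gamma\epsilon^{i-1},
\]
a contradiction.
\end{proof}

\subsection{Breakpoints}

A value $\lambda$ is a \emph{breakpoint} of a feasible demand vector $\bfd$ if $x_e$ is not constant on the set of optimal flows. The optimal value is a concave piecewise linear function of $\lambda$ with slopes $-x_e$, and the breakpoints are its corners. Hence the set of optimal flows is constant on an open interval without breakpoints, while values of $\lambda$ on opposite sides of a breakpoint have no optimal flow in common.

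Lemma~\ref{lem:true} states that $\bfb$ has a breakpoint in every interval $I_w$. Lemma~\ref{lem:miss} states that a small demand vector always misses one of the intervals two levels down. The \emph{arcs after layer $j$} are $e'$ and the arcs of the layers $j+1,\dots,\ell$.

\begin{lem}\label{lem:true}
The vector $\bfb$ is feasible, and $\lambda_w$ is a breakpoint of $\bfb$ for every word $w$ of length $\ell$.
\end{lem}
\begin{proof}
Let $\lambda=\lambda_w$. Set $\pi_{t_1}=0$ and $\pi_{s_1}=\lambda$, and make $F_{w_j}$ tight in each layer $j$. By (\ref{shift}),
\[
\pi_{s_{j+1}}-\pi_{t_{j+1}}=\sum_{i>j}\epsilon^{i-1}\theta_{w_i},
\]
which has absolute value at most $2\Gamma\epsilon^j\le\epsilon^{j-1}/2$. So $e$ and $e'$ are tight, and all reduced costs are non-negative by Lemma~\ref{lem:layer}.

We build a feasible flow that is positive exactly on $e$, $e'$, and these forests. Put $\zeta^\ell$ on $e'$, and treat the layers in the order $j=\ell,\dots,1$. Let $a=w_j$ and use units of $\zeta^{j-1}$. Let $f$ and $f'$ be the net inflows into $s_{j+1}$ and $t_{j+1}$ along the arcs after layer $j$. They come from $e'$ or from the sources of layer $j+1$, so $|f|,|f'|\le16k\zeta$.

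The node $s_{j+1}$ sends $\alpha_q$ to each $q\in S_a$ and $1+f-\bfalpha(S_a)$ to $p_a$. The latter amount lies strictly between $0$ and $\alpha_{p_a}$, and $g_{2a-1}$ covers the rest of the demand of $p_a$. The source $g_{2a}$ serves the other sinks and sends $1-f'>0$ to $t_{j+1}$. Each source has now sent less than $4$, and sends its remainder along its arc of $F_a$ to $s_j$ or $t_j$. At the end, $e$ carries the inflow of $s_1$.

This flow is optimal by complementary slackness. The arcs $e$ and $e'$ and the sets $\Pi_{w_j}$ form an undirected cycle of tight arcs with positive flow. Pushing a little flow around it changes $x_e$ and preserves optimality.
\end{proof}

\begin{lem}\label{lem:miss}
Let $\bfd$ be a feasible integer demand vector with $\|\bfd\|_\infty<\chi(k)$, and let $|w|\le\ell-2$. Then there are letters $a,a'$ such that $I_{waa'}$ contains no breakpoint of $\bfd$.
\end{lem}
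\begin{proof}
Suppose that every $I_{waa'}$ contains a breakpoint. Let $j=|w|+1$. Below, the sources, the sinks, and $s,t,s',t'$ are those of layer $j$.

Take a breakpoint $\lambda\in I_{waa'}$. Let $\bfx$ be the average of two optimal flows that differ on $e$, and let $\pi$ be optimal potentials. The difference of the two flows is a circulation, so $\bfx$ is positive on an undirected cycle through $e$. All arcs of this cycle are tight. Summing along it gives $\lambda=\sum_i\epsilon^{i-1}\kappa_i$, where $\kappa_i$ is a signed sum whose support is the part of the cycle in layer $i$. A signed sum determines its coefficients. By Lemma~\ref{lem:digits}, the cycle therefore contains $\Pi_{w_i}$ in each layer $i<j$, and $\Pi_a$ in layer $j$. By (\ref{shift}), $\mu:=\pi_{s'}-\pi_{t'}$ equals $\lambda-\lambda_{wa}$. Consequently,
\begin{equation}\label{mu}
|\mu|<\epsilon^{j-1}/2,\qquad |\mu-\epsilon^j\theta_{a'}|<\epsilon^j/2 .
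\end{equation}

Let $\hat\pi$ be the potentials on layer $j$ that make $F_a$ tight and agree with $\pi$ at $s$ and $t$. Then $\pi=\hat\pi$ at the ends of the arcs of $\Pi_a$. The dual feasibility of $\pi$ on $F_a$ gives $\pi\ge\hat\pi$ at the sources and $\pi\le\hat\pi$ at the sinks. By Lemma~\ref{lem:layer}, every arc outside $F_a$ that enters a sink has positive reduced cost under $\hat\pi$, hence under $\pi$, and carries no flow. Thus $s'$ supplies the whole demand of the sinks in $S_a$, and nothing to the sinks outside $S_a\cup\{p_a\}$. Both arcs of $\Pi_a$ that enter $p_a$ carry positive flow. If $f$ is the net inflow into $s'$ along the arcs after layer $j$, conservation at $s'$ yields
\begin{equation}\label{lock}
\bfd(S_a)<f-d_{s'}<\bfd(S_a\cup\{p_a\}).
\end{equation}

We next compare two breakpoints, marking the objects of the second with a tilde. Let $\bfr$ and $\tilde\bfr$ be the vectors of reduced costs. Summing over the arcs $i$ after layer $j$, whose costs do not depend on $\lambda$, we have
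\[
(\mu-\tilde\mu)(f-\tilde f)=\sum_i(x_i-\tilde x_i)(\tilde r_i-r_i)=\sum_i(x_i\tilde r_i+\tilde x_ir_i)\ge0 .
\]
The first equality holds because, on these arcs, $\bfx-\tilde\bfx$ has net inflow $f-\tilde f$ at $s'$, the opposite at $t'$, and zero elsewhere. The second is complementary slackness.

For $a\in[k]$, take the first breakpoint with letters $(a,2)$ and the second with letters $(k+a,1)$. Since $\theta_2-\theta_1>7$, (\ref{mu}) gives $\mu>\tilde\mu$, and so $f\ge\tilde f$. By (\ref{lock}),
\[
\bfd(S_{k+a})<\tilde f-d_{s'}\le f-d_{s'}<\bfd(S_a\cup\{p_a\}).
\]
The demands of the sinks are non-negative, as $\bfd$ is feasible. Corollary~\ref{cor:threshold}(ii) now gives $\|\bfd\|_\infty\ge\chi(k)$, a contradiction.
\end{proof}

\subsection{Counting the calls}

We add $(\omega,\omega^2,\dots,\omega^n)$ to the cost vector, with $\omega>0$ infinitesimal. Every feasible demand vector then has a unique optimal flow, namely the lexicographically smallest optimal flow of the unperturbed problem. Breakpoints still refer to the unperturbed costs. Only finitely many values of $\lambda$ will be used as actual instances. For these, $\omega$ can be replaced by a small real number without changing the sign of the cost of any cycle.

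A call may have free variables, and it returns a basis rather than a flow. Lemma~\ref{lem:call} shows that this gives the algorithm no real advantage.

\begin{lem}\label{lem:call}
For every feasible $U$-call there is a feasible integer demand vector $\bfd$, independent of $\lambda$ and with $\|\bfd\|_1\le U^3$, such that the optimal flow for $\bfd$ determines a valid answer to the call.
\end{lem}
\begin{proof}
Let $(L,\bar K,\bfv)$ be the call, and fix a feasible basis $B_0\supseteq\bar K$ of it. Define
\[
\bfd^0=A_L\bfv+(mU+1)A_{\bar K}\bfone,\qquad
\bfd=(m+1)^2\bfd^0+(m+1)A_{B_0}\bfone+\bfone .
\]
Then $\|\bfd\|_1\le6m^5U\le U^3$. The basic variables of the call are at most $mU$ in absolute value. So a basis containing $\bar K$ is feasible for the call if and only if it is feasible for $\bfd^0$, and its basic solution for $\bfd^0$ is positive on $\bar K$.

For every basis $B$, the entries of $A_B^{-1}A_{B_0}\bfone$ are at most $m$ in absolute value. The entries of $A_B^{-1}\bfone$ count, up to sign, the nodes that a tree arc separates from $t_1$, so their absolute values lie between $1$ and $m$. It follows that $B_0$ is feasible for $\bfd$, that no basic variable for $\bfd$ is zero, and that every basis feasible for $\bfd$ is feasible for $\bfd^0$. Hence the optimal flow for $\bfd$ has a unique basis $B$, and $B$ is optimal for $\bfd^0$.

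If $B\supseteq\bar K$, then $B$ is optimal for the call. Otherwise the call is unbounded. Indeed, an optimal basis of the call would give an optimal flow for $\bfd^0$ that is positive on $\bar K$, and uniqueness of this flow would force $B\supseteq\bar K$.
\end{proof}

From now on, the subroutine answers as in Lemma~\ref{lem:call}. Its answer is constant on every open interval without breakpoints of $\bfd$. The answer to an infeasible call does not depend on $\lambda$ at all.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $k$ be the least integer with $\chi(k)>U^3$. By Theorem~\ref{thm:AV}, $k=O(\log U/\log\log U)$. Let $\ell=\lfloor(m-1)/(5k+2)\rfloor$. We show that more than $\lfloor\ell/2\rfloor$ calls are needed. For $\ell=0$ this is clear, as a call is needed to choose between two parallel arcs. For $\ell\ge1$ we use the network above.

We maintain a word $w$, initially empty, such that all $\lambda\in I_w$ produce the same answers to the calls made so far. Given the next call, Lemmas~\ref{lem:call} and~\ref{lem:miss} allow us to append two letters to $w$ and keep this property. We can do so for $\lfloor\ell/2\rfloor$ calls. By Lemma~\ref{lem:true}, the resulting interval $I_w$ contains a breakpoint of $\bfb$. Two values of $\lambda$ in $I_w$ on opposite sides of it give the same answers but different optimal solutions. So the algorithm cannot have stopped, and it makes at least
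\[
\lfloor\ell/2\rfloor+1\ge\max\Big\{1,\frac{m}{10k+4}\Big\}
\]
calls.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Take $k=1$ and $\ell=\lfloor(m-1)/7\rfloor$; we may assume that $\ell\ge1$. By Lemmas~\ref{lem:digits} and~\ref{lem:true}, $\bfb$ has at least $2^\ell$ distinct breakpoints. Choose $2^\ell$ values of $\lambda$ that are pairwise separated by these breakpoints, and at which no cycle through $e$ has unperturbed cost zero. They have distinct optimal solutions, and none is a breakpoint of any demand vector.

For $\bfd$ as in Lemma~\ref{lem:call}, the value of $x_e$ in a basic feasible solution is an integer between $0$ and $U^3$. So $\bfd$ has at most $U^3$ breakpoints, and a round has at most $NU^3+1$ outcomes on the chosen values. Once its random bits are fixed, the algorithm is therefore correct on at most $(NU^3+1)^r$ of them. Averaging over the random bits gives $(NU^3+1)^r\ge2^{\ell-1}$.
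\end{proof}

\end{document}
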